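\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}

\title{A Short Proof of Consistency for the Lasso Penalized\\ D-Trace Estimator of a Differential Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The change in a network between two conditions can be described by a difference of precision matrices. Yuan, Xi, Chen and Deng estimated this difference with a lasso penalized D-trace loss. Under an irrepresentability condition, they proved that the estimator selects no false edges, and they bounded its error. We give a short proof of their theorem, with the same tuning parameter, sample size, probability and constants. Convexity first bounds the $l_1$-norm of every minimizer, which turns all the sampling error into a small additive term in the optimality equation. One inner product with that equation then excludes false edges. No restricted problem, dual witness or perturbation of an inverse matrix is needed. The proof also shows that false edges can be excluded without any condition linking the sample size to the sparsity.
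\end{abstract}

\section{Introduction}

Comparing a gene network across two conditions shows which interactions respond to the change \citep{ideker}. In a Gaussian graphical model the interactions are the nonzero entries of the precision matrix. If the two populations have positive definite $p\times p$ covariance matrices $\Sigma_X^*$ and $\Sigma_Y^*$, the object of interest is therefore the differential network $\Delta^*=(\Sigma_Y^*)^{-1}-(\Sigma_X^*)^{-1}$, which may be sparse when both precision matrices are dense. \citet{zhao} estimated $\Delta^*$ by constrained $l_1$-minimization. \citet{yuan} used a penalized quadratic loss modelled on that of \citet{zhang}. Their main result, Theorem~1 in the arXiv version whose numbering we follow, says that for sub-Gaussian data the estimator vanishes outside the support of $\Delta^*$ and is entrywise close to $\Delta^*$.

The difficulty is that the irrepresentability condition concerns the population Hessian, while the estimator is computed from the sample Hessian. One class of proofs transfers the condition from the former to the latter. Thus \citet{yuan} expand the inverse of a block of the sample Hessian, bound the remainder, and verify a sample version of the condition. Related results are given by \citet{jiang} and \citet{tugnait}.

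A second class of proofs works with the population Hessian throughout. It contains the simplest earlier argument known to us, given by \citet{lin} for the quadratic loss of score matching; see also \citet{janofsky}. That argument, which adapts to the D-trace loss, uses the primal-dual witness method \citep{wainwright,ravikumar} and has four parts. One solves an auxiliary problem restricted to the true support. One bounds its error by an inequality in which the error occurs on both sides, and this requires the product of the sparsity and the Hessian error to be small. One then constructs a dual vector and checks that it is strictly feasible. A separate lemma finally carries the conclusion over to every minimizer of the original problem.

In this paper we argue directly about an arbitrary minimizer $\hat\Delta$, and we bound its size before studying its support. Convexity alone gives $\|\hat\Delta\|_1\le2\|\Delta^*\|_1$. After that, the error in the Hessian is just bounded noise, and a single inner product locates the support. This inner product takes the place of the third part above, and the other three parts disappear.

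Both devices have precedents. The norm bound is a form of the basic inequality for the lasso \citep[Ch.~6]{buhlmann}, and such bounds are used to absorb matrix errors in constrained $l_1$-minimization \citep{rosenbaum,cai,zhao}. The inner product is the Schur complement argument of \citet[Lemma~6.2]{vandegeer}, who treat a lasso whose own Gram matrix satisfies the irrepresentability condition; see also \citet{tropp}. Our contribution is to observe that the first device makes the second available for an estimated Hessian, and that together they prove the whole theorem.

Section~2 describes the estimator, Section~3 states the results, and Section~4 discusses the scope of the argument. The Appendix contains the proofs. The only probabilistic result quoted for Theorem~1 is the standard tail bound for one entry of a sample covariance matrix, which \citet{yuan} also quote.

\section{Methods}

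\subsection{The D-trace Loss Function}

For a vector or matrix $U$, let $\|U\|_1$, $\|U\|_F$ and $\|U\|_\infty$ be the entrywise $l_1$, $l_2$ and maximum norms. For matrices, let $\|U\|_{1,\infty}=\max_i\sum_j|U_{ij}|$ and $\langle U,V\rangle=\mathrm{tr}(UV^T)$. For each $Z\in\{X,Y\}$ we observe $n_Z$ independent copies $Z_i$ of a mean-zero vector with covariance matrix $\Sigma_Z^*$, and we put $\hat\Sigma_Z=n_Z^{-1}\sum_iZ_iZ_i^T$. Throughout, $p\ge2$, $n=\min(n_X,n_Y)$, and $M$ is an upper bound for $\|\Sigma_X^*\|_\infty$ and $\|\Sigma_Y^*\|_\infty$.

The estimator $\hat\Delta$ is a minimizer over $\mathbb R^{p\times p}$ of
\begin{equation}\label{obj}
\tfrac14\big(\langle\hat\Sigma_X\Delta,\Delta\hat\Sigma_Y\rangle+\langle\hat\Sigma_Y\Delta,\Delta\hat\Sigma_X\rangle\big)-\langle\Delta,\hat\Sigma_X-\hat\Sigma_Y\rangle+\lambda\|\Delta\|_1 .
\end{equation}
In terms of $\theta=\vc(\Delta)$ this is $F(\theta)=L(\theta)+\lambda\|\theta\|_1$, where
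\[
L(\theta)=\tfrac12\theta^T\hat\Gamma\theta-\hat b^T\theta,\qquad
\hat\Gamma=\tfrac12(\hat\Sigma_X\otimes\hat\Sigma_Y+\hat\Sigma_Y\otimes\hat\Sigma_X),\qquad
\hat b=\vc(\hat\Sigma_X-\hat\Sigma_Y).
\]
The matrix $\hat\Gamma$ is nonnegative definite, so $L$ is convex. Define $\Gamma^*$ and $b^*$ in the same way from $\Sigma_X^*$ and $\Sigma_Y^*$, and let $\theta^*=\vc(\Delta^*)$. Then $\Gamma^*$ is symmetric and positive definite. Moreover $\Gamma^*\theta^*=b^*$, because $\Sigma_X^*\Delta^*\Sigma_Y^*=\Sigma_Y^*\Delta^*\Sigma_X^*=\Sigma_X^*-\Sigma_Y^*$.

\subsection{The Gradient}

Given positive numbers $\delta_X$ and $\delta_Y$, we always write
\[
d=\delta_X+\delta_Y,\qquad \epsilon=\delta_X\delta_Y+Md,\qquad r=d+2\epsilon\|\Delta^*\|_1 .
\]
Suppose that
\begin{equation}\label{event}
\|\hat\Sigma_X-\Sigma_X^*\|_\infty\le\delta_X,\qquad \|\hat\Sigma_Y-\Sigma_Y^*\|_\infty\le\delta_Y .
\end{equation}
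Then $\|\hat b-b^*\|_\infty\le d$. Also $\|\hat\Gamma-\Gamma^*\|_\infty\le\epsilon$, since each entry of a Kronecker product is a product of one entry from each factor. With $w(\theta)=(\hat\Gamma-\Gamma^*)\theta-(\hat b-b^*)$, we therefore have
\begin{equation}\label{grad}
\nabla L(\theta)=\Gamma^*(\theta-\theta^*)+w(\theta),\qquad \|w(\theta)\|_\infty\le d+\epsilon\|\theta\|_1 .
\end{equation}

\section{Theoretical Properties}

\subsection{The Irrepresentability Condition}

Index the coordinates of $\theta$ by pairs $e=(j,k)$. Let $S$ be the support of $\Delta^*$, let $s=|S|$, and let $\kappa=\|(\Gamma^*_{S,S})^{-1}\|_{1,\infty}$. The irrepresentability condition of \citet{yuan} is
\begin{equation}\label{irre}
\alpha=1-\max_{e\in S^c}\|\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}\|_1>0 .
\end{equation}
Note that $\alpha\le1$. Empty sums and maxima are read as zero, and $1/0$ as $\infty$.

\subsection{Convergence Rates}

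Fix $\eta>2$ and put $\ell=\eta\log p+\log4$. The constants below are those of \citet{yuan}, with some abbreviations:
\begin{gather*}
\tilde M=\frac{24sM(2sM^2\kappa^2+\kappa)}{\alpha},\qquad A=\frac{\alpha M}{4-\alpha},\qquad B=2M+A,\\
H=\max\{4(4-\alpha)/\alpha,\ \tilde MB\},\qquad
M_0=(\kappa+3s\kappa^2AB)(2+H)+6sM\kappa^2B,\\
\bar\delta_0=\min\Big[\{M^2+(6s\kappa)^{-1}\}^{1/2}-M,\ \ (M^2+M/\tilde M)^{1/2}-M,\ \ A\Big].
\end{gather*}
Each theorem specifies $\delta_X$ and $\delta_Y$, and uses the tuning parameter
\begin{equation}\label{lambda}
\lambda_n=\max\{2(4-\alpha)d/\alpha,\ \tilde M\epsilon\}.
\end{equation}
We call a sample sub-Gaussian with parameter $\sigma_Z$ if each standardized coordinate $\xi=Z_{ij}(\Sigma^*_{Z,jj})^{-1/2}$ satisfies $E\exp(t\xi)\le\exp(\sigma_Z^2t^2/2)$ for all real $t$.

\begin{theorem}\label{t1}
Let the samples be sub-Gaussian with parameters $\sigma_X$ and $\sigma_Y$, and let \eqref{irre} hold. Put
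\begin{gather*}
c_Z=(1+4\sigma_Z^2)\|\Sigma_Z^*\|_\infty,\qquad \delta_Z=c_Z(128\ell/n_Z)^{1/2},\qquad \bar\delta=\min(\bar\delta_0,8c_X,8c_Y),\\
C_G=128\{1+4\max(\sigma_X^2,\sigma_Y^2)\}^2M^2,\qquad M_G=C_G^{1/2}M_0 .
\end{gather*}
Suppose that $\lambda=\lambda_n$ and $n>C_G\bar\delta^{-2}\ell$. With probability greater than $1-2/p^{\eta-2}$, the function \eqref{obj} has a minimizer, and every minimizer $\hat\Delta$ vanishes outside $S$ and satisfies
\[
\|\hat\Delta-\Delta^*\|_\infty\le M_G(\ell/n)^{1/2},\qquad \|\hat\Delta-\Delta^*\|_F\le M_G(s\ell/n)^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{t2}
In the setting of Theorem~\ref{t1}, suppose that $|\Delta^*_e|\ge2M_G(\ell/n)^{1/2}$ for all $e\in S$. Then $\sgn(\hat\Delta)=\sgn(\Delta^*)$ entrywise, with probability greater than $1-2/p^{\eta-2}$.
\end{theorem}

These are Theorems~1 and~2 of \citet{yuan}. In their notation $d=(128\ell)^{1/2}G_A$ and $\delta_X\delta_Y=128\ell G_B$, so \eqref{lambda} is their tuning parameter, and $M_G$ is their $C_{G1}+C_{G2}$. Their standing assumption $s<p$ is not needed.

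Heavier tails require only a different choice of $\delta_Z$. Following \citet{ravikumar}, we say that a sample has a polynomial tail with parameters $(m,K_Z)$, where $m$ is a positive integer, if $E\xi^{4m}\le K_Z$ for each standardized coordinate $\xi$.

\begin{theorem}\label{t3}
Let the samples have polynomial tails with parameters $(m,K_X)$ and $(m,K_Y)$, and let \eqref{irre} hold. Put
\begin{gather*}
q=mp^{\eta/m},\qquad \delta_Z=2\|\Sigma_Z^*\|_\infty(1+K_Z)^{1/(2m)}(q/n_Z)^{1/2},\\
C_P=4M^2\{1+\max(K_X,K_Y)\}^{1/m},\qquad M_P=C_P^{1/2}M_0 .
\end{gather*}
If $\lambda=\lambda_n$ and $n>C_P\bar\delta_0^{-2}q$, the conclusions of Theorem~\ref{t1} hold with $M_P$ and $q$ in place of $M_G$ and $\ell$.
\end{theorem}

\begin{theorem}\label{t4}
In the setting of Theorem~\ref{t3}, suppose that $|\Delta^*_e|\ge2M_P(q/n)^{1/2}$ for all $e\in S$. Then $\sgn(\hat\Delta)=\sgn(\Delta^*)$ entrywise, with probability greater than $1-2/p^{\eta-2}$.
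\end{theorem}

Theorems~3 and~4 of \citet{yuan} have $p^{\eta/m}$ where we have $mp^{\eta/m}$. Some factor depending on $m$ is necessary: Remark~\ref{counter} in the Appendix gives a counterexample when it is omitted.

The proof yields more than Theorem~\ref{t1}. For sub-Gaussian samples, assume only \eqref{irre} and $n>2\ell$, and take any $\lambda\ge3r/\alpha$. By the tail bound and Lemma~\ref{key} in the Appendix, with the same probability every minimizer vanishes outside $S$ and has entrywise error at most $4\kappa\lambda/3$. For fixed $M$, $\kappa$, $\alpha$, $\eta$, $\sigma_X$ and $\sigma_Y$, the choice $\lambda=3r/\alpha$ gives
\[
\|\hat\Delta-\Delta^*\|_\infty=O\big[(1+\|\Delta^*\|_1)\{(\log p)/n\}^{1/2}\big],
\]
and $\|\Delta^*\|_1=O(s)$ by \eqref{size} below. In comparison, Theorem~\ref{t1} asks for $n$ of order at least $s^4\log p$, and its bound is of order $s^2\{(\log p)/n\}^{1/2}$.

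\section{Discussion}

The argument uses the sample loss only through its convexity and \eqref{grad}. It therefore applies unchanged to other nonnegative definite covariance estimators that satisfy \eqref{event}, and it allows the two samples to be dependent. Recovery of all the signs still needs a sample large enough for the error bound to fall below the smallest signal. Also, \eqref{grad} involves the $l_1$-norm of the whole parameter. This suits a differential network with few edges, but it would not by itself give the bounds in terms of maximum degree that \citet{zhang} and \citet{lin} obtain for a single network.

\section*{Appendix: Technical proofs}

\subsection*{Tail Conditions}

We show that \eqref{event} has probability greater than $1-2/p^{\eta-2}$. The two symmetric matrices have $p(p+1)<2p^2$ entries on or above the diagonal. By the union bound, it suffices that each entry deviates by more than $\delta_Z$ with probability at most $p^{-\eta}$.

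For a sub-Gaussian sample, Lemma~1 of \citet{ravikumar} states that
\[
\pr\big(|\hat\Sigma_{Z,jk}-\Sigma^*_{Z,jk}|>\delta\big)\le4\exp\{-n_Z\delta^2/(128c_Z^2)\}\qquad(0<\delta<8c_Z).
\]
At $\delta=\delta_Z$ the right side is $p^{-\eta}$. The bound applies when $\delta_Z<8c_Z$, that is, when $n_Z>2\ell$.

For a polynomial tail, put $W_i=Z_{ij}Z_{ik}$. The Cauchy--Schwarz inequality gives $EW_i^{2m}\le K_Z\|\Sigma_Z^*\|_\infty^{2m}$. Let $\zeta_i$ be independent random signs. Symmetrization, Khintchine's inequality with constant $1\cdot3\cdots(2m-1)\le m^m$, and Jensen's inequality give in turn
\[
E\Big\{\sum_i(W_i-EW_i)\Big\}^{2m}\le4^mE\Big(\sum_i\zeta_iW_i\Big)^{2m}\le(4m)^mE\Big(\sum_iW_i^2\Big)^m\le(4mn_Z)^mEW_1^{2m}.
\]
By Markov's inequality, a deviation larger than $\delta_Z$ has probability at most $p^{-\eta}K_Z/(1+K_Z)$.

\subsection*{A Deterministic Lemma}

\begin{lemma}\label{key}
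Assume \eqref{event} and \eqref{irre}, and let $\lambda\ge3r/\alpha$. Then $F$ has a minimizer, and every minimizer $\hat\theta$ satisfies $\hat\theta_{S^c}=0$ and $\|\hat\theta-\theta^*\|_\infty\le\kappa(\lambda+r)$.
\end{lemma}

\begin{proof}
(a) \emph{Size.} By \eqref{grad}, $\|\nabla L(\theta^*)\|_\infty\le r\le\lambda/3$. As $L$ is convex, every $\theta$ satisfies
\[
F(\theta)-F(\theta^*)\ge-\frac\lambda3\big(\|\theta\|_1+\|\theta^*\|_1\big)+\lambda\big(\|\theta\|_1-\|\theta^*\|_1\big)=\frac{2\lambda}3\big(\|\theta\|_1-2\|\theta^*\|_1\big).
\]
Hence $F$ attains its minimum, and any minimizer has $\|\hat\theta\|_1\le2\|\theta^*\|_1$. Put $u=\hat\theta-\theta^*$ and $w=w(\hat\theta)$. By \eqref{grad}, the optimality condition for $\hat\theta$ reads
\begin{equation}\label{kkt}
\Gamma^*u+w+\lambda z=0,\qquad \|w\|_\infty\le r,
\end{equation}
where $\|z\|_\infty\le1$ and $z_e\hat\theta_e=|\hat\theta_e|$ for all $e$.

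(b) \emph{Support.} Let $t=\|\hat\theta_{S^c}\|_1$, and define $v$ by
\[
v_{S^c}=\hat\theta_{S^c},\qquad v_S=-(\Gamma^*_{S,S})^{-1}\Gamma^*_{S,S^c}\hat\theta_{S^c}.
\]
By \eqref{irre} and the symmetry of $\Gamma^*$, we have $\|v_S\|_1\le(1-\alpha)t$. Thus $v^Tz\ge\alpha t$ and $|v^Tw|\le2rt$. Since $\Gamma^*v$ vanishes on $S$ and $u-v$ vanishes on $S^c$, we also have $v^T\Gamma^*u=v^T\Gamma^*v\ge0$. The inner product of \eqref{kkt} with $v$ now gives $0\ge(\alpha\lambda-2r)t\ge rt$, so $t=0$.

(c) \emph{Error.} As $u_{S^c}=0$, the rows of \eqref{kkt} in $S$ give $u_S=-(\Gamma^*_{S,S})^{-1}(w+\lambda z)_S$. Therefore $\|u\|_\infty\le\kappa(\lambda+r)$.
\end{proof}

\subsection*{Proof of Theorem 1 and Theorem 3}

\begin{proof}
Put $\tau=(C_G\ell/n)^{1/2}$ for Theorem~\ref{t1}, and $\tau=(C_Pq/n)^{1/2}$ for Theorem~\ref{t3}. In both cases $\delta_X,\delta_Y\le\tau$. The condition on $n$ gives $\tau<A$, and in Theorem~\ref{t1} it also gives $\tau<8c_Z$ for both samples. So \eqref{event} has probability greater than $1-2/p^{\eta-2}$, and we work on that event.

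From $\Gamma^*\theta^*=b^*$ we get $\theta^*_S=(\Gamma^*_{S,S})^{-1}b^*_S$. Since $\|b^*\|_\infty\le2M$,
\begin{equation}\label{size}
\|\Delta^*\|_1\le2sM\kappa .
\end{equation}
By \eqref{lambda}, $\alpha\lambda_n\ge6d$ and $\alpha\lambda_n\ge24sM\kappa\epsilon$. Hence $r\le d+4sM\kappa\epsilon\le\alpha\lambda_n/3$, and Lemma~\ref{key} applies. A minimizer exists, and every minimizer vanishes outside $S$.

Finally, $d\le2\tau$ and $\epsilon\le\tau^2+2M\tau\le B\tau$, so $\lambda_n\le H\tau$. The error bound of the lemma becomes
\[
\|\hat\Delta-\Delta^*\|_\infty\le\kappa(\lambda_n+r)\le\{\kappa(2+H)+4sM\kappa^2B\}\tau\le M_0\tau .
\]
This is the stated entrywise bound. The Frobenius bound follows because $\hat\Delta-\Delta^*$ has at most $s$ nonzero entries.
\end{proof}

\subsection*{Proof of Theorem 2 and Theorem 4}

\begin{proof}
On the same event, both matrices vanish outside $S$. For $e\in S$ we have $|\hat\Delta_e-\Delta^*_e|\le M_0\tau\le|\Delta^*_e|/2$, so the signs agree there too.
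\end{proof}

\subsection*{Two Remarks}

Neither remark is used in the proofs above.

\begin{remark}
In the setting of the theorems, the minimizer is unique on the event \eqref{event}. Let $h$ be the difference of two minimizers. At their midpoint, $F$ is at most $\min F-h^T\hat\Gamma h/8$, so $\hat\Gamma h=0$. Since $h_{S^c}=0$, it follows that $h_S=(\Gamma^*_{S,S})^{-1}(\Gamma^*-\hat\Gamma)_{S,S}h_S$, and so $\|h\|_\infty\le s\kappa\epsilon\|h\|_\infty$. But $\tau<\bar\delta_0$ gives $s\kappa\epsilon\le s\kappa(\tau^2+2M\tau)<1/6$. Hence $h=0$.
\end{remark}

\begin{remark}\label{counter}
Theorem~\ref{t3} would be false with $q=p^{\eta/m}$. Let all coordinates in both samples be independent random signs, and then halve the first coordinate of each $Y_i$. Here $s=\alpha=M=1$ and $\kappa=4$, and we may take $K_X=K_Y=1$ for every $m$. Choose $\eta=3$ and $m=\lceil\log p\rceil$, so that $p^{\eta/m}\le\exp(3)$ and $C_P\le8$. A sufficiently large fixed value of $n_X=n_Y=n$ then meets the sample size condition and gives $\lambda_n<1$, for all $p$.

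A given pair $1<j<k$ satisfies $X_{ij}=X_{ik}$ and $Y_{ij}=-Y_{ik}$ for all $i$ with probability $4^{-n}$. Disjoint pairs are independent, so some pair has this property with probability tending to one as $p\to\infty$. Let $a$ be the difference of the $j$th and $k$th unit vectors. Then $\hat\Sigma_Xa=0$ and $a^T\hat\Sigma_Ya=4$. At $\Delta=-taa^T$ with $t>0$, the function \eqref{obj} equals $4t(\lambda_n-1)$. It is thus unbounded below and has no minimizer.
\end{remark}

\end{document}
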